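# Beyond Newton–Schulz: The Optimal Cost of the Inexact Muon Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon approximates the polar factor of its momentum by a polynomial, and it pays for precision in matrix products. We determine how many products are needed. First, we give an iteration that orthogonalizes any matrix of condition number $\kappa$ to fixed accuracy with $(1+o(1))\log_2\kappa$ products, which is optimal. Equivalently, $q$ products handle condition number $2^{q-o(q)}$, against about $1.62^q$ for PolarExpress. Second, we find the trade-off between precision and convergence. On matrices whose smaller side is $r$, Muon with the best use of $q$ products per step needs $\max\{1,r/2^{q+o(q)}\}$ times as many steps as exact Muon, up to constants. The upper bound assumes nothing about the singular values of the momentum. The lower bound holds even if the routine knows all of them. Third, we show that this cost cannot be amortized. For smooth convex minimization over a spectral ball of radius $R$, every feasible first-order method built from products and linear combinations needs $\Omega((LR^2/\varepsilon)\log r)$ products when $r$ is large. Muon with our iteration attains this bound.

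## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. This is steepest descent in the spectral norm (Bernstein and Newhouse, 2024), and its deterministic convergence rate in that geometry is independent of the matrix size (Kovalev, 2025; Pethick et al., 2025). Implementations approximate the polar factor by a short sequence of matrix products.

Shulgin et al. (2025) bounded the effect of an approximation error $\delta<1$ on convergence, and argued that precision should be treated as a hyperparameter. Their analysis takes $\delta$ as given. What a user controls, however, is the number of products. This raises three questions. What is the best use of $q$ products? How does Muon's iteration count depend on $q$? Could another optimizer avoid the cost by reusing work across iterations?

We answer all three in the worst case, with upper and lower bounds that match to leading order. The customary design, a composition of low-degree polynomials, turns out to be suboptimal.

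### 1.1 Contributions

• **An optimal orthogonalization scheme.** Algorithm 1 uses $\log_2\kappa+O((\log\log\kappa)^2)$ products at fixed accuracy, and every scheme needs $\log_2\kappa-O(1)$ (Theorem 1).

• **The price of inexactness.** To leading order in the exponent, each additional product halves Muon's worst-case iteration count until $q\approx\log_2 r$ (Theorems 2 and 3). At that budget, every fixed composition of cubic or quintic steps is slower by a factor of at least $r^{0.2}$ (Corollary 1).

• **Guarantees without conditioning assumptions.** With $(1+o(1))\log_2 r$ products per step, stochastic Muon keeps the guarantee of exact Muon up to a factor $1+o(1)$ (Theorem 4).

• **No amortization.** Warm starts and stored preconditioners cannot remove the factor $\log r$ for feasible methods (Theorem 5).

• **Other matrix functions.** The same construction gives the optimal leading term for the inverse and for inverse roots. It also covers all bounded spectral maps that are Lipschitz on a logarithmic scale (Theorem 6).

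### 1.2 Related work

Iterations that use only products go back to Schulz (1933) for the inverse, and to Kovarik (1970) and Björck and Bowie (1971) for the polar factor. Pan and Schreiber (1991) and Chen and Chow (2014) accelerated them by rescaling each step.

The closest work to Theorem 1 is PolarExpress (Amsel et al., 2025), which is optimal among compositions of odd polynomials of a prescribed degree. See also CANS (Grishina et al., 2025) and, in homomorphic encryption, Cheon et al. (2020) and Lee et al. (2022). A quintic PolarExpress step spends three products to reduce a large condition number by a factor of about $4.26$, for a total of about $1.44\log_2\kappa$. Jarlebring and Lorentzon (2025) study the larger set of all polynomials computable with $q$ products. We optimize over that set.

For Muon with finite Newton–Schulz, Kim and Oh (2026) recover the exact rate up to a factor that depends on the smallest nonzero singular values along the trajectory. Choudhury et al. (2026) describe an inexact direction by its norm and its alignment with the momentum, as we do. Peng et al. (2026) and Li and Tan (2026) prove convergence without requiring the transformed singular values to be near one. Li and Tsuchiya (2026) show that finite depth helps on nonsmooth problems. Tao et al. (2026) separate Muon from SGD in spectral geometry, and Topollai and Choromanska (2026) adapt the polynomial to an estimated spectrum. We know of no earlier bound that is tight over all routines with a given number of products.

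Our tools are classical. The upper bound uses the Chebyshev window of Dolph (1946) and the doubling formula for Chebyshev polynomials. The lower bound combines a logarithmic version of the node-shifting argument of Remez (1936) with a small test set for all short programs, in the spirit of Heintz and Schnorr (1980). The hard objectives adapt the constant-gradient resisting oracle (see Chewi et al., 2023) and the smoothed maximum of Guzmán and Nemirovski (2015).

## 2 From Oracle Error to Oracle Cost

We work in $\mathbb R^{m\times n}$ with $r=\min\{m,n\}$. We write $\|\cdot\|$, $\|\cdot\|_\star$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. From here on $\log=\log_2$, and $c,C$ denote positive absolute constants that may change between statements.

**The update.** For a thin SVD $M=U\Sigma V^\top$ of full rank, $\operatorname{polar}(M)=UV^\top$. For any $M$ and any odd polynomial $P$, we set $P(M)=UP(\Sigma)V^\top$. The error model of Shulgin et al. (2025) asks for a matrix within spectral distance $\delta$ of $\operatorname{polar}(M)$.

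**Counting products.** We charge only for matrix multiplication.

**Definition 1.** A *program* starts from a workspace containing $M$, $I_m$ and $I_n$. It may add transposes and real linear combinations of workspace matrices at no cost, and products of two workspace matrices at unit cost. It outputs an $m\times n$ workspace matrix.

A *routine with $q$ products* is a map $\mathcal O$ such that each value $\mathcal O(M)$ is the output of some program on $M$ with at most $q$ products. A routine is *fixed* if $\mathcal O(M)=P(M/\|M\|_F)$ for a single odd polynomial $P$, with $\mathcal O(0)=0$.

In a general routine, the program and its coefficients may depend on $M$ arbitrarily. In particular, norms and singular values are free. Our upper bounds use only fixed routines.

**Alignment.** No polynomial achieves a uniform error $\delta<1$ on matrices with arbitrarily small singular values. A weaker property suffices for optimization. We say that $\mathcal O$ has *alignment* $a$ if

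$$
\|\mathcal O(M)\|\le1\quad\text{and}\quad\langle M,\mathcal O(M)\rangle\ge a\|M\|_\star\qquad\text{for all }M.
$$

Exact orthogonalization has alignment $1$.

## 3 Main Theoretical Results

### 3.1 The cost of one update

Algorithm 1 forms a Gram matrix and then performs a long run of squarings. Each squaring doubles the degree of a Chebyshev polynomial. The result is a narrow window around zero, which is used to lift the small singular values in a single multiplication.

> **Algorithm 1: Orthogonalization by repeated squaring**
>
> **Input:** $M$ with $\|M\|\le1$, $\kappa\ge2$, $\delta\in(0,1/2]$.
>
> 1. Set $X\leftarrow M$ and $\ell\leftarrow\kappa^{-2}$.
> 2. While $\ell\le2^{-48}$:
>    - Set $H=\ell^{-1/3}$ and $\tau=1/H$. Let $d$ be the least power of two with $d\ge\frac12\sqrt H\ln(16H)$.
>    - Set $Z\leftarrow\frac{(1+\tau)I-2X^\top X}{1-\tau}$ and $z\leftarrow\frac{1+\tau}{1-\tau}$.
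>    - Repeat $\log d$ times: $Z\leftarrow2Z^2-I$ and $z\leftarrow2z^2-1$.
>    - Set $X\leftarrow\frac1{\sqrt2}X\big(I+(\sqrt H-1)\frac{I+Z}{1+z}\big)$ and $\ell\leftarrow H\ell/4$.
> 3. Repeat $\lceil\log(\ln(1/\delta)/\ell)\rceil$ times: $X\leftarrow\frac12X(3I-X^\top X)$.
> 4. Return $X$.

**Theorem 1 (Optimal orthogonalization).** Let $\kappa\ge2$.

(a) For $\delta\in(0,1/2]$, Algorithm 1 returns $P(M)$ for an odd polynomial $P$ satisfying

$$
(1-\delta)\min\{\kappa x,1\}\le P(x)\le1\qquad(0\le x\le1).\tag{1}
$$

The number of products is at most

$$
\log\kappa+C(\log\log4\kappa)^2+2\log\ln(1/\delta).
$$

(b) Let $\delta\in(0,1)$. If one program with $q$ products approximates $\operatorname{polar}(M)$ within $\delta$ for every $M$ with singular values in $[1/\kappa,1]$, then

$$
q\ge\log(\kappa-1)+\log\ln(1/\delta)-1.
$$

The optimal cost is therefore $(1+o(1))\log\kappa$ whenever $\exp(-\kappa^{o(1)})\le\delta\le1/2$. Part (b) is the classical degree bound. The new statement is that it can be attained.

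No composition of odd steps of bounded degree, evaluated step by step, attains it. A step of odd degree $d\ge3$ costs at least $\lceil\log d\rceil>\log d$ products, so a constant fraction of the budget is lost. Algorithm 1 needs only $O(\log\log\kappa)$ long rounds, so its total loss is of lower order.

The constants in Algorithm 1 are chosen to keep the proof short, but the mechanism already helps at small budgets. Appendix A.2 gives a nine-product polynomial that maps $(0,1]$ into itself with slope above $150$ at zero. Three quintic steps cost the same and cannot exceed slope $125$.

We next remove the assumption on singular values.

**Theorem 2 (Optimal alignment).** Let $q\ge1$.

(a) For every $\eta\in(0,1)$, some fixed routine with $\log(r/\eta)+C(\log\log(8r/\eta))^2$ products has alignment $1-\eta$.

(b) Some fixed routine with $q$ products has alignment $a$, where
$$a^2=\tfrac1{16}\min\{1,\,2^{q-C\log^2(q+2)}/r\}.$$

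(c) There is a diagonal matrix $G\ne0$ such that the output $D$ of every program on $G$ with at most $q$ products satisfies

$$
|\langle G,D\rangle|\le\bar a\,\|G\|_\star\|D\|,\qquad \bar a^2=\min\{1,\,Cq^52^q/r\}.
$$

**Commentary on the proof.** Part (c) needs more than a degree bound, because a program that knows $G$ can place roots at its large singular values. We show that only $O(q^5)$ well-chosen singular values are enough to control all programs with $q$ products. If such a program is bounded at these values, it is bounded on most of a logarithmic interval. This forces its slope at zero to be $O(2^q)$. The remaining singular values can then be made too small for the program to lift, while still carrying most of the nuclear norm.

### 3.2 Deterministic case

**Assumption 1.** The function $f$ is differentiable, $\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|$ for all $X,Y$, and $f(X^0)-\inf f\le\Delta$.

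Given gradients $G^k$ at the iterates $X^k$, Muon with routine $\mathcal O$ sets $M^0=G^0$ and

$$
M^{k+1}=(1-\alpha_k)M^k+\alpha_kG^k,\qquad X^{k+1}=X^k-\gamma_k\mathcal O(M^{k+1}).\tag{2}
$$

Take $G^k=\nabla f(X^k)$. Let $K(q)$ be the least $K$ for which some routine with $q$ products and some parameter rule guarantee $\min_{k<K}\|\nabla f(X^k)\|_\star\le\varepsilon$ for every $f$ satisfying Assumption 1. The rule may choose $\gamma_k$ and $\alpha_k$ as any deterministic function of the gradients seen so far.

**Theorem 3 (Products versus iterations).** If $q\ge1$ and $\varepsilon^2\le L\Delta/32$, then

$$
c\,\max\Big\{1,\frac{r}{q^52^q}\Big\}\frac{L\Delta}{\varepsilon^2}\ \le\ K(q)\ \le\ C\max\Big\{1,\frac{r\,2^{C\log^2(q+2)}}{2^q}\Big\}\frac{L\Delta}{\varepsilon^2}.
$$

There is thus a sharp threshold at $q=(1+o(1))\log r$. Above it, Muon has the dimension-free complexity of its exact version. At $q=\theta\log r$ with fixed $\theta\in(0,1)$, it is slower by a factor $r^{1-\theta+o(1)}$. No tuning of the step size, the momentum or the polynomial prevents this loss.

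**Corollary 1 (Low-degree compositions).** Let $\varepsilon^2\le L\Delta/32$. With a fixed routine of degree $d$, method (2) needs at least $c\,(r/d)L\Delta/\varepsilon^2$ iterations in the worst case.

In particular, for large $r$ there is a budget $q=(1+o(1))\log r$ at which Algorithm 1 gives $O(L\Delta/\varepsilon^2)$ iterations, while every fixed composition of cubic and quintic steps needs at least $r^{0.2}L\Delta/\varepsilon^2$.

### 3.3 Stochastic case

**Assumption 2.** Conditionally on the past, $G^k$ is unbiased for $\nabla f(X^k)$ and $\mathbb E\|G^k-\nabla f(X^k)\|_F^2\le\sigma^2$.

**Theorem 4.** Let Assumptions 1 and 2 hold. Run (2) with constant $\gamma>0$ and $\alpha\in(0,1]$, using the routine of Theorem 2(a). Then

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(X^k)\|_\star\le\frac1{1-\eta}\left[\frac{\Delta}{K\gamma}+2\sqrt r\,\sigma\Big(\frac1{\alpha K}+\sqrt\alpha\Big)+L\gamma\Big(\frac12+\frac2\alpha\Big)\right].
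$$

The bracket is the usual guarantee for exact Muon, and the proof follows Cutkosky and Mehta (2020). Taking $\eta=1/\log r$ gives a prefactor $1+o(1)$ with $(1+o(1))\log r$ products per step. Unlike a bound in terms of $\delta$, this one is unaffected by nearly singular momentum.

### 3.4 Extensions and generalizations

**Methods with memory.** In (2), the routine starts afresh at each iteration. We now allow arbitrary reuse of earlier work.

A *method* keeps one workspace for the whole run, initially containing $I_m$, $I_n$ and the zero $m\times n$ matrix. Besides the operations of Definition 1, it may query any $m\times n$ workspace matrix $X$ and add $\nabla f(X)$ to the workspace. Queries are free, and scalar coefficients may be chosen with full knowledge of $f$. The method *solves* the problem if it outputs a workspace matrix $X$ with $f(X)\le\min_{\|Y\|\le R}f(Y)+\varepsilon$.

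**Theorem 5 (No amortization).** Let $r\ge2$, $B\ge1$ and $J=\lfloor LR^2/(48\varepsilon)\rfloor\ge1$. Consider convex functions that are $L$-smooth in the spectral norm and satisfy $\|\nabla f(0)\|_\star\le LR$.

(a) For one such function, every method that solves the problem with queries and output of norm at most $BR$ uses at least

$$
J\Big(\log\frac r{B^2J^3}-5\log\log r-C\Big)
$$

products.

(b) For every such function, Muon with weight decay and the routine of Theorem 2(a) solves the problem with $O(J)$ feasible queries and $O(J\log(rJ))$ products.

For feasible methods ($B=1$) and sufficiently large $r\ge J^4$, the total cost is therefore $\Theta((LR^2/\varepsilon)\log r)$ products.

**Inverse roots and other spectral maps.** The same construction applies to matrix inversion ($p=1$) and to the inverse fourth roots used by Shampoo ($p=4$).

**Theorem 6.** Let $\kappa\ge3$ and $\delta\in(0,1/2]$.

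(a) Let $p\in\{1,2,4,\dots\}$. There is a polynomial $S$, positive on $[0,1]$, with $1-\delta\le yS(y)^p\le1$ on $[1/\kappa,1]$, such that $S(A)$ can be computed from a symmetric matrix $A$ with

$$
\tfrac12\log\kappa+C\big((\log\log4\kappa+\log p)^2+\log(2p)\log\log(2/\delta)\big)
$$

products. Every such polynomial requires at least $\frac12\log\kappa-\log p-C$ products.

(b) Let $h:[1/\kappa,1]\to[-1,1]$ satisfy $|h(x)-h(x')|\le|\ln x-\ln x'|$. One program with $\log\kappa+C\sqrt{(\log\kappa)/\delta}$ products approximates $Uh(\Sigma)V^\top$ within $\delta$ for every $M=U\Sigma V^\top$ with singular values in $[1/\kappa,1]$.

Part (b) includes spectral clipping $\min\{x/t,1\}$ at any level $t>0$, and the powers $x^\theta$ for $0\le\theta\le1$.

## 4 Conclusion

In the product model, orthogonalization costs one matrix product per bit of condition number, to leading order. Muon needs about $\log_2 r$ products per step to retain its dimension-free guarantee, and feasible methods cannot amortize this cost.

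The results have three limits. They assume exact arithmetic, and we make no claim about running time at current model sizes. The lower bounds do not cover entrywise nonlinearities, factorizations or sketching. Finally, Theorem 1 leaves the coefficient of $\log\ln(1/\delta)$ between $1$ and $2$. That gap is less than six products at double precision, but we have not closed it.

## Appendix A: Proofs

We use two facts throughout.

**Chebyshev polynomials.** They satisfy $T_{2d}=2T_d^2-1$. For $0<\tau<1$,

$$
T_d\Big(\frac{1+\tau}{1-\tau}\Big)=\cosh(d\theta_\tau),\qquad\theta_\tau=\ln\frac{1+\sqrt\tau}{1-\sqrt\tau}\in\Big[2\sqrt\tau,\frac{2\sqrt\tau}{1-\sqrt\tau}\Big].
$$

By their extremal property, every polynomial $F$ of degree at most $d$ satisfies

$$
|F(0)|\le\cosh(d\theta_\tau)\max_{[\tau,1]}|F|.\tag{3}
$$

**Programs on diagonal inputs.** If $M$ is diagonal with entries $x_1,\dots,x_r$, then every workspace matrix is diagonal. A program with at most $q$ products outputs the diagonal entries $P(x_i)$, where

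$$
w_{-1}=1,\quad w_0=x,\quad w_j=\Big(\sum_{i<j}a_{ji}w_i\Big)\Big(\sum_{i<j}b_{ji}w_i\Big),\quad P=\sum_{i\le q}c_iw_i.\tag{4}
$$

In particular, $\deg P\le2^q$.

### A.1 Proof of Theorem 1

We work with a general root order $p$ in order to reuse the argument for Theorem 6. Algorithm 1 is the case $p=2$, with $y$ standing for a squared singular value.

**Lemma 1 (One round).** Let $p\ge1$ be an integer, $H\ge2^{12}p^4$ and $\tau=1/H$. Let $d$ be the least power of two with $d\ge\frac12\sqrt H\ln(8pH)$. Define

$$
W(y)=\frac{1+T_d\big(\frac{1+\tau-2y}{1-\tau}\big)}{1+T_d\big(\frac{1+\tau}{1-\tau}\big)},\qquad E(y)=2^{-1/p}\big(1+(H^{1/p}-1)W(y)\big).\tag{5}
$$

Then $E$ is computable with $\log d$ squarings. On $[0,1]$ it is positive and satisfies

$$
\tfrac H4\min\{y,H^{-3}\}\le yE(y)^p\le1.
$$

*Proof.* The cost follows from the doubling formula.

**The window.** For $y\in[\tau,1]$, the argument of $T_d$ in the numerator lies in $[-1,1]$. The denominator is at least $\frac12e^{2d\sqrt\tau}\ge4pH$. Hence

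$$0\le W(y)\le\frac1{2pH}\qquad(\tau\le y\le1).$$

Since $1+T_d=2T_{d/2}^2$, all $d$ roots $y_i$ of $W$ lie in $[\tau,1]$. As $W(0)=1$, we have $W(y)=\prod_i(1-y/y_i)$, and so

$$\max\{0,1-dy/\tau\}\le W(y)\le1\qquad(0\le y\le\tau).$$

**Upper bound.** On $[0,\tau]$ we have $yE^p\le\tau H/2\le1$. On $[\tau,1]$ we have $E^p\le\frac12\exp(pHW)\le\frac12e^{1/2}<1$.

**Lower bound.** Since $W\ge0$, we have $E>0$ and $E^p\ge1/2$ on $[0,1]$. For $y\ge H^{-2}$ this gives $yE^p\ge H^{-2}/2$, which suffices.

For $y\le H^{-2}$, we first note that $2p\ln(8pH)\le\sqrt H$. This holds at $H=2^{12}p^4$, and $\sqrt H/\ln(8pH)$ is increasing from there on. Since $d<\sqrt H\ln(8pH)$, it follows that $2pd\le H$. Using $1+(H^{1/p}-1)W\ge H^{1/p}W$, we obtain

$$E^p\ge\tfrac H2(1-d/H)^p\ge\tfrac H2(1-pd/H)\ge\tfrac H4.\qquad\square$$

**Lemma 2 (All rounds).** Let $\ell_0=2^{-b}$ with $b\ge1$, and let $\delta\in(0,1/2]$. There is a composition $\Phi$ of maps $y\mapsto yE(y)^p$, each taking $[0,1]$ into itself and each with $E>0$ there, such that

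$$(1-\delta)\min\{y/\ell_0,1\}\le\Phi(y)\le1\qquad(0\le y\le1).$$

The number of maps is at most $O(\log2b+\log2p)+\log\ln(1/\delta)$. Computing all their multipliers $E$ takes at most $b/2+O(\log^22b)$ squarings.

*Proof.* **Long rounds.** Write $b_j=\log(1/\ell_j)$. While $b_j\ge36+12\log p$, apply Lemma 1 with $H_j=\ell_j^{-1/3}$ and set $\ell_{j+1}=H_j\ell_j/4$. By induction, after $j$ rounds the image of $y$ lies in

$$[\ell_j\min\{y/\ell_0,1\},\,1].$$

We have $b_{j+1}=\frac23b_j+2\le\frac34b_j$, so there are $O(\log2b)$ rounds. Since $\ln(8pH_j)\le2\ln H_j\le b$, round $j$ takes at most

$$\tfrac12\log H_j+\log b=\tfrac12(b_j-b_{j+1})+1+\log b$$

squarings. Summing over $j$ gives the stated count.

**Final steps.** Let $\ell>2^{-36}p^{-12}$ be the last value of $\ell_j$. Apply $t=\lceil\log(\ln(1/\delta)/\ell)\rceil$ Newton steps, with $E(y)=1+(1-y)/p$. These multipliers need no squarings. On $[0,1]$,

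$$y(2-y)\le yE(y)^p\le ye^{1-y}\le1.$$

Thus the $t$ steps send $u$ into $[1-(1-u)^{2^t},1]$. The lower endpoint is concave and increasing in $u$, vanishes at $0$, and is at least $1-\delta$ at $u=\ell$. It is therefore at least $(1-\delta)\min\{u/\ell,1\}$. Combining the two phases proves the lemma. $\square$

*Proof of Theorem 1(a).* Every update in Algorithm 1 has the form $X\leftarrow XE(X^\top X)$, with $E$ as in Lemma 2 for $p=2$ and $b=2\log\kappa$. The output is $P(M)$, where $P$ is odd, nonnegative on $[0,1]$, and $P(x)^2=\Phi(x^2)$. Taking square roots gives (1). Each update costs two products in addition to its squarings, so Lemma 2 gives the count. $\square$

*Proof of Theorem 1(b).* Apply the program to diagonal matrices whose diagonal entries all equal $x$, with $1/\kappa\le|x|\le1$. The odd part $Q$ of the polynomial in (4) satisfies $|Q-1|\le\delta$ on $[1/\kappa,1]$. The polynomial

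$$F(y)=1-\frac{Q(\sqrt y)^2}{1+\delta^2}$$

has degree at most $2^q$ and $F(0)=1$. On $[\kappa^{-2},1]$ it satisfies

$$|F|\le\frac{2\delta}{1+\delta^2}=\frac1{\cosh\ln(1/\delta)}.$$

By (3), $\ln(1/\delta)\le2^q\theta_{\kappa^{-2}}\le2^{q+1}/(\kappa-1)$. $\square$

### A.2 An example with nine products

Take $W$ from (5) with $d=128$ and $\sqrt\tau=1/39$. Let

$$P(x)=x\big(0.1+150\,W(x^2)\big).$$

This costs one Gram product, seven squarings and one final product. Put $v=d\theta_\tau/2>3.282$.

On $[\tau,1]$ we have $0\le W\le\cosh^{-2}v<1/177$. Hence $0<P(x)<0.95$ for $1/39\le x\le1$.

On $[0,\tau]$, the product formula gives $0\le W(y)\le e^{-\lambda y}$, where $\lambda=-W'(0)=d\tanh(v)/\sqrt\tau>4970$. Thus $xW(x^2)\le(2e\lambda)^{-1/2}<1/164$, and $0<P(x)<0.92$ for $0<x\le1/39$.

Finally, $P'(0)=150.1$. By Bernstein's inequality, a polynomial of degree $125$ that is bounded by $1$ on $[-1,1]$ has slope at most $125$ at zero.

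### A.3 Proof of Theorem 2(a) and (b)

Let $P$ satisfy (1), and let $x_1,\dots,x_r$ be the singular values of $M/\|M\|_F$. Then $\sum_ix_i^2=1$ and $s:=\sum_ix_i\ge1$. The fixed routine has norm at most $1$, and

$$\frac{\langle M,\mathcal O(M)\rangle}{\|M\|_\star}\ge(1-\delta)A,\qquad A:=\frac1s\sum_ix_i\min\{\kappa x_i,1\}.$$

Since $\min\{\kappa x,1\}\ge x$, we have $A\ge1/s$. The Cauchy–Schwarz inequality also gives

$$A\ge\frac1s\sum_i\frac{\kappa x_i^2}{1+\kappa x_i}\ge\frac{\kappa s}{r+\kappa s}\ge\frac\kappa{r+\kappa}.\tag{6}$$

For (a), take $\kappa=2r/\eta$ and $\delta=\eta/2$. The alignment is at least $(1-\eta/2)/(1+\eta/2)\ge1-\eta$, and Theorem 1 bounds the cost.

For (b), use $A\ge1/s$ when $s\le\sqrt{r/\kappa}$, and use (6) otherwise. In both cases $A\ge\frac12\min\{1,\sqrt{\kappa/r}\}$. Take $\delta=1/2$ and $\kappa=2^{q-C\log^2(q+2)}$. If $\kappa\ge2$, Algorithm 1 uses at most $q$ products and has the stated alignment. If $\kappa<2$, the routine $M/\|M\|_F$ uses no products and has alignment $r^{-1/2}$, which suffices. $\square$

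### A.4 Proof of Theorem 2(c)

For $\mathcal B\subset(0,1]$, write $|\mathcal B|_{\ln}=\int_{\mathcal B}dx/x$.

**Lemma 3 (A logarithmic Remez inequality).** Let $d$ be odd, let $Q$ be an odd polynomial of degree at most $d$, and let $\mathcal I=[1/(ed),1]$. If $\mathcal B=\{x\in\mathcal I:|Q(x)|>1\}$ satisfies $|\mathcal B|_{\ln}<1$, then

$$|Q(s)|\le eds\qquad(0\le s\le1/(ed)).$$

*Proof.* Let $t_j=\cos(j\pi/d)$ for $0\le j\le(d-1)/2$. These points decrease from $1$ to $\sin(\pi/(2d))\ge1/d$.

The set $\mathcal G=\mathcal I\setminus\mathcal B$ is closed and $|\mathcal G|_{\ln}>\ln d$. The function $x\mapsto|\mathcal G\cap[x,1]|_{\ln}$ is continuous and is constant on each component of $\mathcal B$. We can therefore choose $x_j\in\mathcal G$ with

$$|\mathcal G\cap[x_j,1]|_{\ln}=\ln(1/t_j).$$

Since $|\mathcal B|_{\ln}<1$, we have $x_j\ge t_j/e$. For $i<j$, we have $\ln(x_i/x_j)\ge|\mathcal G\cap[x_j,x_i]|_{\ln}=\ln(t_i/t_j)$. Consequently,

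$$|1-x_j^2/x_i^2|\ge|1-t_j^2/t_i^2|\qquad\text{for all }i\ne j.$$

The quotient $Q(s)/s$ is a polynomial in $s^2$ of degree at most $(d-1)/2$. Lagrange interpolation gives

$$\frac{Q(s)}s=\sum_j\frac{Q(x_j)}{x_j}\prod_{i\ne j}\frac{1-s^2/x_i^2}{1-x_j^2/x_i^2}.$$

For $0<s\le1/(ed)$, each factor $1-s^2/x_i^2$ lies in $[0,1]$. Hence

$$\frac{|Q(s)|}s\le e\sum_j\frac1{t_j}\prod_{i\ne j}\frac1{|1-t_j^2/t_i^2|}.$$

Apply the same interpolation formula to $T_d$, with nodes $t_j$ and $s\to0$. Since $T_d(t_j)=(-1)^j$, all its terms have the same sign. The last sum therefore equals $|T_d'(0)|=d$. $\square$

**Lemma 4 (A test set for all programs).** Let $d=2^q-1$. There is a nonempty set $\mathcal N\subset\mathcal I$ of size $N\le Cq^5$ with the following property. If $Q$ is the odd part of a polynomial of the form (4), and $|Q|\le1$ on $\mathcal N$, then $|Q(s)|\le eds$ for $0\le s\le1/(ed)$.

*Proof.* We use two published results.

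1. If $F(x,\vartheta)$ is a polynomial of total degree at most $d'$ with $\vartheta\in\mathbb R^k$, then the sets $\{x:F(x,\vartheta)>0\}$ form a family of VC dimension at most $2k\log(8ed')$ (Goldberg and Jerrum, 1995).
2. For such a family of VC dimension $v$, any probability measure and any $\beta\in(0,1/2]$, some set of $O((v/\beta)\log(1/\beta))$ points meets every member of measure greater than $\beta$ (Haussler and Welzl, 1987; Blumer et al., 1989).

Scheme (4) has at most $(q+2)^2$ coefficients. As a polynomial in $x$ and these coefficients, $w_j$ has total degree at most $3\cdot2^j-2$, by induction. Thus $Q^2-1$ has total degree at most $2^{q+3}$. The sets $\mathcal B=\{x\in\mathcal I:Q(x)^2>1\}$ therefore have VC dimension $O(q^3)$.

Apply the second result to the normalized measure $dx/x$ on $\mathcal I$, with $\beta=1/(q+1)$. Since $|\mathcal I|_{\ln}=1+\ln d<q+1$, we obtain $O(q^5)$ points that meet every such $\mathcal B$ with $|\mathcal B|_{\ln}\ge1$. If $|Q|\le1$ at these points, then $|\mathcal B|_{\ln}<1$ and Lemma 3 applies. $\square$

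*Proof of Theorem 2(c).* We prove the claim with $\bar a^2=\min\{1,44N2^q/r\}$. The bound with $\bar a=1$ always holds by duality, so we may assume $r\ge12N2^q$.

Put $u=\lfloor r/2\rfloor-N$. Then $u\ge r/4\ge eNd$, and so

$$s:=\sqrt{N/(eud)}\le1/(ed).$$

Let the diagonal of $G$ consist of $\pm x$ for each $x\in\mathcal N$, then $u$ copies each of $s$ and $-s$, and a zero if $r$ is odd.

Let $D\ne0$ be the output of a program, with polynomial $P$ and odd part $Q$. Both $x$ and $-x$ occur on the diagonal, so $|Q|\le\|D\|$ on $\mathcal N$. The class (4) is closed under scaling, and Lemma 4 gives $|Q(s)|\le eds\|D\|$. Therefore

$$|\langle G,D\rangle|=2\Big|\sum_{x\in\mathcal N}xQ(x)+usQ(s)\Big|\le2(N+euds^2)\|D\|=4N\|D\|.$$

Since $\|G\|_\star\ge2us$,

$$\frac{\langle G,D\rangle^2}{\|G\|_\star^2\|D\|^2}\le\frac{4N^2}{u^2s^2}=\frac{4eNd}u\le\frac{44N2^q}r.\qquad\square$$

### A.5 Proofs of Theorem 3 and Corollary 1

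**Lemma 5.** Let $\varepsilon^2\le L\Delta/32$ and $0<a\le1$. Suppose that $\|G\|_\star=2\varepsilon$ and that $D=\mathcal O(G)$ satisfies $|\langle G,D\rangle|\le a\|G\|_\star\|D\|$. For every parameter rule and every $1\le K\le L\Delta/(16a^2\varepsilon^2)$, some $f$ satisfying Assumption 1 has $\nabla f(X^k)=G$ for all $k<K$.

*Proof.* Translate so that $X^0=0$, and run (2) with every gradient equal to $G$. Then $M^k=G$ throughout, so $X^k=t_k\bar D$ for some scalars $t_k$, where $\bar D=D/\|D\|$.

Choose $Y$ with $\|Y\|_\star=1$ and $\langle Y,\bar D\rangle=1$. If $D=0$, set $\bar D=Y=0$ and $t_k=0$ instead. Let

$$\beta=\langle G,\bar D\rangle,\qquad G'=G-\beta Y.$$

Then $|\beta|\le2a\varepsilon$, $\|G'\|_\star\le4\varepsilon$ and $\langle G',\bar D\rangle=0$. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(t)=\operatorname{sign}(\beta)\max\Big\{0,\ |\beta|-\frac L2\min_{k<K}|t-t_k|\Big\},$$

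and put

$$f(X)=\psi(\langle Y,X\rangle)+\langle G',X\rangle+\frac L{64\varepsilon^2}\langle G',X\rangle^2.$$

The first term is $L/2$-smooth, and so is the sum of the other two. At each iterate, $\nabla f(X^k)=\beta Y+G'=G$. Hence the method follows the same trajectory on $f$.

The region under $|\psi'|$ is covered by $K$ triangles of area $2\beta^2/L$. The last two terms of $f$ sum to at least $-16\varepsilon^2/L$. Thus

$$f(0)-\inf f\le\frac{8Ka^2\varepsilon^2}L+\frac{16\varepsilon^2}L\le\Delta.\qquad\square$$

*Proof of Theorem 3.* Theorem 2(c) is invariant under rescaling $G$. Lemma 5 therefore gives $K(q)>L\Delta/(16\bar a^2\varepsilon^2)$, which is the lower bound.

For the upper bound, use the routine of Theorem 2(b), with $\alpha_k=1$ and $\gamma_k=\gamma=a\varepsilon/L$. If $\|\nabla f(X^k)\|_\star>\varepsilon$, smoothness gives

$$f(X^{k+1})\le f(X^k)-\gamma a\|\nabla f(X^k)\|_\star+\frac{L\gamma^2}2<f(X^k)-\frac{a^2\varepsilon^2}{2L}.$$

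Hence $K(q)\le\lceil2L\Delta/(a^2\varepsilon^2)\rceil$. $\square$

*Proof of Corollary 1.* A fixed routine is scale invariant, so it suffices to verify the alignment hypothesis of Lemma 5 with $a=\min\{1,7\sqrt{d/r}\}$. This is trivial if $r<15d$ or $P=0$.

Otherwise, let $x_*$ maximize $|P|$ on $[0,1/2]$, and put $s=(2rd)^{-1/2}\le1/(2ed)$. Lemma 3, applied to $P(x/2)/|P(x_*)|$, gives $|P(s)|\le2eds|P(x_*)|$.

Let $G$ be diagonal, with one entry $x_*$, with $r-2$ entries $s$, and with a last entry in $[0,1]$ chosen so that $\|G\|_F=1$. For $D=P(G)$,

$$|\langle G,D\rangle|\le(\tfrac32+2erds^2)\|D\|=(\tfrac32+e)\|D\|,\qquad\|G\|_\star\ge(r-2)s\ge0.61\sqrt{r/d}.$$

This proves the first claim.

Cubic and quintic steps cost at least two and three products, respectively. A composition with $q$ products therefore has degree $d\le3^{q/2}$. At the budget of Theorem 2(a) with $\eta=1/2$, we get $r/d\ge r^{1-\frac12\log3-o(1)}$, and $1-\frac12\log3>0.207$. $\square$

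### A.6 Proof of Theorem 4

Write $e_k=M^{k+1}-\nabla f(X^k)$ and $\xi_k=G^k-\nabla f(X^k)$. Alignment $1-\eta$ gives

$$\langle\nabla f(X^k),\mathcal O(M^{k+1})\rangle\ge(1-\eta)\|M^{k+1}\|_\star-\|e_k\|_\star\ge(1-\eta)\|\nabla f(X^k)\|_\star-2\|e_k\|_\star.$$

By smoothness,

$$(1-\eta)\|\nabla f(X^k)\|_\star\le\frac{f(X^k)-f(X^{k+1})}\gamma+2\|e_k\|_\star+\frac{L\gamma}2.\tag{7}$$

We have $e_0=\xi_0$ and

$$e_k=(1-\alpha)e_{k-1}+\alpha\xi_k+(1-\alpha)\big(\nabla f(X^{k-1})-\nabla f(X^k)\big).$$

Unroll this recursion. Each gradient difference has nuclear norm at most $L\gamma$. The $\xi_k$ are orthogonal in mean square, and $\|\cdot\|_\star\le\sqrt r\|\cdot\|_F$. Therefore

$$\mathbb E\|e_k\|_\star\le\sqrt r\,\sigma\big((1-\alpha)^k+\sqrt\alpha\big)+L\gamma/\alpha.$$

Taking expectations in (7) and averaging over $k<K$ proves the theorem. $\square$

## Appendix B: Extensions

### B.1 Proof of Theorem 5

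**1. A nested smooth maximum.** Let $g(u)=e^{u-1}$ for $u\le1$ and $g(u)=u$ for $u\ge1$. For $y\in\mathbb R^J$, define

$$F_J=y_J,\qquad F_j=F_{j+1}+g(y_j-F_{j+1}).$$

Put $u_j=y_j-F_{j+1}$ and $\pi_j=g'(u_j)\in(0,1]$. With $\mathbf e_j$ the $j$-th coordinate vector,

$$\nabla F_j=(1-\pi_j)\nabla F_{j+1}+\pi_j\mathbf e_j,$$

so each $\nabla F_j$ is a probability vector.

Along a line of unit speed in $\ell_\infty$, we have $|u_j'|\le2$. Since $0\le g''\le g'$ almost everywhere, $0\le\pi_j'u_j'\le4\pi_j$ almost everywhere. The identity

$$F_j''=(1-\pi_j)F_{j+1}''+\pi_j'u_j'$$

then gives $0\le F_j''\le4$ by backward induction. Hence $F_1$ is convex and $4$-smooth in $\ell_\infty$.

Since $g\ge0$, we have $F_1\ge y_J$. Backward induction also shows the following chain property:

$$y_i-y_{i+1}\ge1\ \text{ for all }j\le i<J\quad\Longrightarrow\quad F_j=y_j\ \text{ and }\ \operatorname{supp}\nabla F_1\subseteq\{1,\dots,j\}.\tag{8}$$

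**2. The objective.** Let $\mu=1/(6J)$ and

$$q=\Big\lfloor\log\frac r{B^2J^3}-5\log\log r-C_0\Big\rfloor,$$

where $C_0$ is a large absolute constant. We may assume $q\ge1$, since otherwise the claim is vacuous. Then $r_0=\lfloor r/J\rfloor\ge r/(2J)$ and $q^52^q\le2^{-C_0}r/(B^2J^3)$.

Theorem 2(c) therefore supplies a diagonal $r_0\times r_0$ matrix $G$ with $\|G\|_\star=1$ and $\bar a\le\mu/B$. Let $A_j\in\mathbb R^{m\times n}$ contain $G$ in its $j$-th diagonal block and zeros elsewhere. Define

$$z_j(X)=\frac{\langle A_j,X\rangle}R,\qquad y_j(X)=-\frac{z_j(X)}\mu-3j,\qquad f(X)=\frac{L\mu^2R^2}4F_1(y(X)).$$

The map $X\mapsto y(X)$ is affine and $1/(\mu R)$-Lipschitz from the spectral norm to $\ell_\infty$. Hence $f$ is convex and $L$-smooth, and $\|\nabla f\|_\star\le L\mu R/4\le LR$. Every gradient is a linear combination of the $A_j$.

At the feasible point $X^*=R\operatorname{sign}(\sum_jA_j)$, every $z_j$ equals $1$, and (8) gives $F_1=-6J-3$. If $|z_J(X)|\le\mu$, then $F_1\ge-1-3J$ at $X$, and so

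$$f(X)-f(X^*)>\frac{L\mu^2R^2}4\cdot3J=\frac{LR^2}{48J}\ge\varepsilon.$$

A correct output must therefore satisfy $|z_J|>\mu$.

**3. Counting products.** Treat the output as a final query. Let $t_j$ be the first query at which $|z_i|>\mu$ for some $i\ge j$, and let $t_0$ be the start of the run. Then $t_0\le t_1\le\dots\le t_J<\infty$. All workspace matrices are diagonal, so every linear combination and product acts on each block separately.

Fix $0\le j<J$, and choose $i\ge j+1$ with $|z_i|>\mu$ at query $t_{j+1}$. We claim that every gradient returned before $t_j$ vanishes on block $i$. For $j=0$ there are no such gradients. For $j\ge1$, each earlier query has $|z_l|\le\mu$ for all $l\ge j$, so (8) applies.

It follows that, before the answer to query $t_j$ is returned (or at the start, if $j=0$), every workspace matrix is a multiple of the identity on block $i$. Every later gradient is a multiple of $G$ on that block. Thus block $i$ of query $t_{j+1}$ is the output of a program on $G$ that uses only the products performed between $t_j$ and $t_{j+1}$.

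If there were at most $q$ such products, Theorem 2(c) would give $|z_i|\le\bar aB\le\mu$, a contradiction. Summing over the $J$ disjoint periods gives more than $Jq$ products and proves (a).

**4. The upper bound.** Use Theorem 2(a) with $\eta=\varepsilon/(4LR^2)$, which costs $O(\log(rJ))$ products per call. Starting from $X^0=0$, run

$$X^{k+1}=(1-\gamma_k)X^k-\gamma_kR\,\mathcal O(\nabla f(X^k)),\qquad\gamma_k=\frac2{k+2}.$$

The iterates are feasible, so $\|\nabla f(X^k)\|_\star\le2LR$. Let $h_k$ be the optimality gap at $X^k$. As in the Frank–Wolfe analysis (Jaggi, 2013), convexity, smoothness and alignment give

$$h_{k+1}\le(1-\gamma_k)h_k+2\gamma_k\eta LR^2+2\gamma_k^2LR^2.$$

By induction, $h_k\le2\eta LR^2+8LR^2/(k+2)$ for $k\ge1$. This is at most $\varepsilon$ once $k\ge16LR^2/\varepsilon$. $\square$

### B.2 Proof of Theorem 6

**(a)** Apply Lemma 2 with $\ell_0=1/\kappa$. Start from $Y=A$ and $S=I$. For each map, compute $E=E(Y)$ and update

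$$S\leftarrow SE,\qquad Y\leftarrow YE^p.$$

All these matrices commute, so $Y=AS^p$ throughout. At the end, $yS(y)^p=\Phi(y)$. Each map costs $\log p+2$ products in addition to its squarings, and Lemma 2 gives the stated count.

Conversely, suppose that $S$ costs $q$ products. The polynomial $1-yS(y)^p$ has degree at most $p2^q+1$, equals $1$ at zero, and is bounded by $\delta$ on $[1/\kappa,1]$. By (3),

$$p2^q+1\ge\tfrac12(\sqrt\kappa-1)\ln(1/\delta),$$

which gives the lower bound.

**(b)** By transposing, assume $n\le m$. Put $\delta'=\delta/3$, and choose a power of two $p$ with $2\ln\kappa\le p<4\ln\kappa$. Apply (a) to $M^\top M$, with condition number $\kappa^2$ and accuracy $\delta'$. For $x\in[1/\kappa,1]$ and $u=S(x^2)$,

$$\sqrt{1-\delta'}\le xu^{p/2}\le1,\qquad\tfrac12\le u\le e.$$

Extend $h$ continuously by constants to $(0,\infty)$, and let $F(u)=h(u^{-p/2})$. Then $F$ is $p$-Lipschitz on $[1/2,e]$, and

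$$|F(u)-h(x)|\le|\ln(xu^{p/2})|\le\delta'.$$

By Jackson's theorem, a $p$-Lipschitz function on this interval is within $\delta'$ of a polynomial $\widetilde F$ of degree $O(p/\delta')$. A polynomial of degree $d$ can be evaluated with $O(\sqrt d)$ products (Paterson and Stockmeyer, 1973).

With $S=S(M^\top M)$, output $MS^{p/2}\widetilde F(S)$. Its error at the singular value $x$ is

$$|xu^{p/2}\widetilde F(u)-h(x)|\le|\widetilde F(u)-h(x)|+(1-xu^{p/2})|h(x)|\le3\delta'=\delta.$$

Since $p=O(\log\kappa)$, the total cost is $\log\kappa+O(\sqrt{(\log\kappa)/\delta})$. $\square$
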